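# Convex Lifting Regions, Voronoi Cells, and Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal inequalities derived from maximal lattice-free polytopes. If such an inequality has a unique minimal lifting and its lifting region is convex, we show that this region is a translated Voronoi cell, and we characterize the polytopes that occur. When the region is also symmetric about the origin, the polytope is tangent to an empty ellipsoid at its lattice points, that is, it is an outer polar. For outer polars, unique lifting forces the shortest lattice vectors to form a root system. When these vectors span the space, we classify the outer polars with a unique lifting in terms of finite codes. When the root system is moreover irreducible, there are exactly four infinite families and two exceptional polytopes, of types $E_6$ and $E_7$, and all of them yield extreme inequalities.

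## 1. Introduction

The Gomory mixed-integer cut is computed by rounding. To find the coefficient of an integer variable, one subtracts a nearby integer from its tableau entry and treats the variable as continuous. The result is best possible and does not depend on the order in which variables are lifted. In this paper we look for the multirow cuts that behave in the same way.

Given $f\in\mathbb R^n\setminus\mathbb Z^n$, we work with the model

$$
f+\sum_{r\in\mathbb R^n} r s_r+\sum_{r\in\mathbb R^n} r q_r\in\mathbb Z^n,\qquad s_r\in\mathbb R_+,\quad q_r\in\mathbb Z_+,\quad s,q\text{ of finite support}. \tag{1}
$$

A pair $(\psi,\pi)$ is *valid* if all solutions satisfy $\sum\psi(r)s_r+\sum\pi(r)q_r\ge1$. In that case $\pi$ is a *lifting* of $\psi$. A valid pair is *extreme* if it is not the average of two distinct valid pairs. Minimality always refers to the pointwise order.

When $q=0$, the minimal valid functions $\psi$ are the gauges of the sets $B-f$, where $B$ is a maximal lattice-free convex set with $f$ in its interior (Basu et al. 2010). We assume throughout that $B$ is bounded. We say that $B$ has a *unique lifting* if $\psi$ has only one minimal lifting.

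Conforti, Cornuéjols, and Zambelli (2011) showed that all minimal liftings agree with $\psi$ on a region $R$ around the origin, and that the lifting is unique if the integer translates of $R$ cover $\mathbb R^n$. They verified this for the simplex $\operatorname{conv}\{0,ne_1,\dots,ne_n\}$. For that simplex, as for the Gomory cut, $R$ is a convex polytope that tiles space.

The planar case is due to Dey and Wolsey (2008). Basu et al. (2013) described the region in general and proved that covering is also necessary. Basu, Cornuéjols, and Köppe (2012) showed that, up to unimodular equivalence, no other simplex with one integer point inside each facet has a unique lifting. Averkov and Basu (2015) extended this to pyramids, built further examples by coproducts, and posed the problem of describing all polytopes with a unique lifting. Their constructions were developed by Basu and Paat (2015) and used computationally by Basu and Sankaranarayanan (2019).

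We prove the following results, in every dimension.

* If the lifting is unique and $R$ is convex, then $R$ is a translate of the Voronoi cell of $\mathbb Z^n$ for some inner product. The polytopes concerned are characterized by a parity condition, and the lifting is computed by rounding to a nearest lattice point (Theorems 5 and 6).
* If in addition $R=-R$, then $B$ is an outer polar in the sense of Balas (1972). For every outer polar with a unique lifting, convex region or not, the shortest lattice vectors form a root system whose reflections are symmetries of $B$ (Theorem 7).
* For outer polars whose shortest lattice vectors span $\mathbb R^n$, we give a complete classification (Theorem 10). The irreducible cases are listed in Table 1, and they give extreme inequalities for every interior point $f$ (Theorem 12).

The simplex above is the first entry of the table. To our knowledge, the other entries have not appeared in the literature on lifting. One family has $2^{n-1}$ facets, and at its center the lifting can be evaluated in $O(n)$ operations. The table also determines the polytopes with a unique lifting among those that have one integer point inside each facet and a symmetry group transitive on ordered pairs of adjacent facets (Theorem 13).

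The proof of Theorem 6 uses two classical ideas from the theory of tilings. One is the construction of a quadratic form from weights on the facets (Voronoi 1908). The other is the analysis of faces of codimension two (Venkov 1954, McMullen 1980). Theorem 7 is related in spirit to the characterization of root lattices by their Voronoi cells (Rajan and Shende 1996).

## 2. The Lifting Region

We move $f$ to the origin and write $L=\mathbb Z^n$, $X=\mathbb Z^n-f$, and $K=B-f$. Linear maps do not affect the questions we study, so $L$ may be any lattice in $\mathbb R^n$ and $X$ any coset of $L$ with $0\notin X$. Fix $b\in X$.

A full-dimensional polyhedron is maximal $X$-free if and only if it has no point of $X$ in its interior and has one in the relative interior of each facet. Its recession cone is then a linear space (Lovász 1989, Basu et al. 2010).

Let $K=\{r: a_ir\le1,\ i\in I\}$ be an irredundant description, so that $\psi(r)=\max_i a_ir$. Put

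$$
P=\operatorname{conv}\{a_i:i\in I\},\qquad C_i=\{r:\psi(r)=a_ir\},\qquad \psi^*(r)=\min_{w\in L}\psi(r+w).
$$

Facets $i$ and $k$ are *adjacent* if $a_i$ and $a_k$ span an edge of $P$. For $y\in X\cap K$ let

$$
R(y)=\{r:\psi(r)+\psi(y-r)=1\}.
$$

If $y$ is in the relative interior of facet $i$, then $R(y)=C_i\cap(y-C_i)$ is full-dimensional. Otherwise $R(y)$ has lower dimension. The *lifting region* $R$ is the union of the full-dimensional sets $R(y)$. It contains the origin in its interior.

**Theorem 1** (Basu et al. 2013, Theorems 4 and 5). *Every minimal lifting agrees with $\psi$ on each $R(y)$. The lifting is unique if and only if the $L$-translates of the sets $R(y)$ cover $\mathbb R^n$.*

Because $R+L$ is closed, the covering condition is equivalent to $R+L=\mathbb R^n$.

**Lemma 2.** *We have $\psi^*=\psi$ on each $R(y)$. The polytope $K$ has a unique lifting if and only if*

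$$
\psi^*(r)+\psi^*(b-r)=1\quad\text{for all }r. \tag{2}
$$

*In that case the minimal lifting is $\psi^*$.*

*Proof.* The function $\psi$ is subadditive and at least $1$ on $X$, so the left side of (2) is at least $1$. It equals $1$ exactly when $r+w\in R(y)$ for some $w\in L$ and $y\in X\cap K$, and then $\psi^*(r)=\psi(r+w)$. Now apply Theorem 1 and the $L$-periodicity of minimal liftings (Conforti et al. 2011, Lemma 6). □

The last assertion of the next lemma is the invariance theorem of Averkov and Basu (2015). We will also need the formula.

**Lemma 3.** *Let $d\in\operatorname{int}K$, and let $\psi_d$ be the gauge of $K-d$. Then $\psi_d^*(r)$ is the unique solution $t$ of $\psi^*(r+td)=t$. If $K$ has a unique lifting for $X$, then $K-d$ has one for $X-d$.*

*Proof.* We have $\psi_d(r)\le t$ if and only if $\psi(r+td)\le t$. Hence $\psi_d^*(r)\le t$ if and only if $t-\psi^*(r+td)\ge0$. The last expression is continuous in $t$, and it is strictly increasing because $\psi(d)<1$. This proves the formula.

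If $t=\psi_d^*(r)$ and (2) holds, then $\psi^*\big((b-d-r)+(1-t)d\big)=1-t$. Thus $\psi_d^*(b-d-r)=1-t$. □

The following is a special case of Lemma 3.2 of Averkov and Basu (2015).

**Lemma 4.** *Suppose that each facet $i$ has exactly one point $z_i$ of $X$ in its relative interior, and let $R_i=R(z_i)$. Then the polytopes $R_i+w$, for $i\in I$ and $w\in L$, have pairwise disjoint interiors.*

*Proof.* Let $r\in\operatorname{int}R_i$ and $r+w\in\operatorname{int}R_k$. The periodic function $\psi^*$ equals $a_i$ near $r$ and $a_k$ near $r+w$, so $i=k$ and $a_iw=0$. The point $z_i+w=(z_i-r)+(r+w)$ then lies in $\operatorname{int}C_i$ and satisfies $a_i(z_i+w)=1$. It is therefore in the relative interior of facet $i$, and $w=0$. □

## 3. Lifting and Voronoi Cells

Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb R^n$, with norm $|\cdot|$. The *Voronoi cell* of $L$ is

$$
V=\{r:\ 2\langle r,w\rangle\le|w|^2\ \text{ for all }w\in L\}.
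$$

It is a polytope with $V=-V$, and its $L$-translates tile $\mathbb R^n$.

Given $c\in\mathbb R^n$, let $Y$ be the set of points of $X$ nearest to $c$. The number $\kappa=\langle y-2c,y\rangle=|y-c|^2-|c|^2$ is the same for all $y\in Y$. We call the pair $(\langle\cdot,\cdot\rangle,c)$ *admissible* if $c\in\operatorname{int}V$, $\kappa>0$, and $Y$ affinely spans $\mathbb R^n$. For an admissible pair we define

$$
K_c=\{r:\ \langle y-2c,r\rangle\le\kappa\ \text{ for all }y\in Y\}.
$$

When $c=0$, the facets of $K_0$ are tangent to the largest $X$-free ball centered at the origin, at the points where this ball touches $X$. We call $K_0$ the *outer polar*.

In general $K_c$ need not even be $X$-free. What decides the matter is the following *parity condition*:

$$
\text{every }y\in X\text{ with }y-2c\in\operatorname{int}(2V)\text{ belongs to }Y. \tag{3}
$$

Equivalently, if a class of $X$ modulo $2L$ has a unique point nearest to $2c$, then that point is in $Y$.

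**Theorem 5.** *For an admissible pair, $K_c$ is a maximal $X$-free polytope with a unique lifting if and only if (3) holds. In that case $c+V\subseteq R$, and the minimal lifting is*

$$
\theta(r)=\frac12+\frac{\operatorname{dist}(r-c,L)^2-\operatorname{dist}(r+c,X)^2}{2\kappa}. \tag{4}
$$

*Moreover, $\theta(r)=\psi(r-w)$ for any $w\in L$ nearest to $r-c$.*

*Proof.* Let $\psi(r)=\kappa^{-1}\max_{y\in Y}\langle y-2c,r\rangle$. The function $\theta$ is continuous and $L$-periodic. Since $X=b-L$, it satisfies $\theta(r)+\theta(b-r)=1$.

For $y\in X$ put $e(y)=\langle y-2c,y\rangle-\kappa$. Then $e(y)\ge0$, with equality exactly on $Y$. From the identity $|r-c|^2-|r+c-y|^2=\langle y-2c,2r-y\rangle$ we obtain

$$
\theta(r)=\kappa^{-1}\max_{y\in X}\Big(\langle y-2c,r\rangle-\tfrac12e(y)\Big)\ \ge\ \psi(r)\qquad\text{for }r\in c+V. \tag{5}
$$

The maximizers in (5) are the points of $X$ nearest to $r+c$.

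Assume (3). Let $r\in\operatorname{int}(c+V)$, and let $y\in X$ be nearest to $r+c$. Then $y-2c=(y-r-c)+(r-c)\in\operatorname{int}(2V)$, so $y\in Y$. By (5) and continuity, $\theta=\psi$ on $c+V$.

It follows that $\theta$ is piecewise linear and that each of its gradients is a gradient of $\psi$. Integrating along segments gives $\theta(r+v)\le\theta(r)+\psi(v)$. Since $0\in c+V$, we have $\theta(0)=0$, and so $\theta\le\psi$ everywhere. By periodicity, $\theta=\psi^*$. Also $\theta=1$ on $X$, so $K_c$ is $X$-free.

For distinct $y,y'\in Y$ and $w=y-y'$ we have

$$
\langle y'-2c,y\rangle=\kappa-\tfrac12|w|^2-\langle c,w\rangle<\kappa,
$$

because $-c\in\operatorname{int}V$. Thus each $y\in Y$ defines a facet and lies in its relative interior. Hence $K_c$ is maximal $X$-free. Its lineality space is trivial because $Y$ affinely spans, so it is a polytope. Lemma 2 shows that $\theta$ is its unique minimal lifting.

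For $r$ and $y$ as above, $y-r\in c+V$. Therefore $\psi(r)+\psi(y-r)=\theta(r)+\theta(y-r)=1$, and $r\in R(y)$. This proves $c+V\subseteq R$.

Conversely, assume that $K_c$ is a maximal $X$-free polytope with a unique lifting. By (5) and periodicity, $\theta\ge\psi^*$. Both functions satisfy (2), so they are equal, and equality holds in (5).

Let $y\in X$ with $y-2c\in\operatorname{int}(2V)$, and take $r=y/2$. Both $r-c$ and $r+c-y$ lie in $\operatorname{int}V$, so $y$ is the only maximizer in (5). Since equality holds there, some point of $Y$ is a maximizer. Hence $y\in Y$. □

**Example.** Let $L=\mathbb Z$, $0<f<1$, and $c=\frac12-f$. Then $Y=\{-f,1-f\}$, $\kappa=f(1-f)$, and $c+V=[-f,1-f]$. Formula (4) gives the Gomory mixed-integer cut.

For an example with $n\ge2$ rows, let $L=D_n$ be the lattice of integer vectors with even coordinate sum, and let $X$ consist of those with odd sum. Use the standard inner product and $c=0$. Then $Y=\{\pm e_1,\dots,\pm e_n\}$ and $K_0=[-1,1]^n$. For any other $y\in X$ there is a vector $w=\pm e_i\pm e_j$, $i\ne j$, with $\langle y,w\rangle\ge2=|w|^2$, so (3) holds. The cube therefore has a unique lifting.

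We now show that every convex lifting region with a unique lifting arises in this way. No inner product appears in condition (i) below, so it has to be constructed.

**Theorem 6.** *Let $K$ be a maximal $X$-free polytope with the origin in its interior. The following are equivalent.*

*(i) $K$ has a unique lifting and $R$ is convex.*

*(ii) Each facet of $K$ has exactly one point of $X$ in its relative interior, and $K=K_c$ for an admissible pair satisfying (3).*

*In that case $R=c+V$. In particular, if also $R=-R$, then $K$ is an outer polar.*

*Proof.* Assume (ii). By Theorem 5, the lifting is unique and $c+V\subseteq R$. By Lemma 4, $\operatorname{vol}R\le\det L=\operatorname{vol}V$. Since $R$ is a finite union of full-dimensional polytopes, $R=c+V$.

Now assume (i). If $r\in R(y)$ and $\psi(r)=1$, then $\psi(y-r)=0$ and $r=y$. So $R$ meets the boundary of $K$ in a finite set. By convexity, each facet $i$ has exactly one point $z_i$ of $X$ in its relative interior.

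*Step 1: two tilings.* We call the polytopes $R_i+w$ *cells*. By Theorem 1 and Lemma 4 they tile $\mathbb R^n$. Because $z_i-R_i=R_i$, we have

$$
y-R=\bigcup_{i\in I}(R_i+y-z_i)\qquad\text{for }y\in X.
$$

The cells can thus be grouped into two tilings by convex polytopes: the *lower tiles* $R+w$, $w\in L$, and the *upper tiles* $y-R$, $y\in X$. The interiors of $R+w$ and $y-R$ meet only if $y-w=z_i$ for some $i$, and then their intersection is the cell $R_i+w$.

Each facet of $R_i=C_i\cap(z_i-C_i)$ contains exactly one of $0$ and $z_i$. We call it a *front* facet in the first case and a *back* facet in the second, and we use the same terms for translates. Since $0\in\operatorname{int}R$ and $R$ is convex, the following holds.

$(\ast)$ If a face of the cell $R_i+w$ contains $w$, then its relative interior lies in the interior of the lower tile of the cell. If it contains $w+z_i$, then its relative interior lies in the interior of the upper tile.

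A cell is the intersection of its two tiles. Hence front facets lie on boundaries of upper tiles, and back facets lie on boundaries of lower tiles.

A *wall* is an $(n-1)$-dimensional intersection of two cells. By $(\ast)$, a wall is of the same type, front or back, for both of its cells. A front wall separates $R_i+w$ from $R_k+w$, and a back wall separates $R_i+w$ from $R_k+w+z_i-z_k$. In both cases $i$ and $k$ are adjacent, the wall is orthogonal to $a_k-a_i$, and the gradient of $\psi^*$ jumps by $a_k-a_i$ across it. Every adjacent pair occurs at a front wall. By the symmetry $r\mapsto z_i-r$ of the tiling, it also occurs at a back wall.

*Step 2: along every generic closed path, the jumps at back walls sum to zero.* In this step and the next, angles and areas refer to the standard inner product.

By a general position argument, it suffices to consider a small loop around a generic point $x$ of an $(n-2)$-face of a cell. Near $x$, the tiling is the product of an $(n-2)$-dimensional flat and a decomposition of the plane into convex sectors. If the walls at $x$ are all front walls, there is nothing to prove. If they are all back walls, the sum is the total change of the gradient, which is zero.

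Suppose that both types occur. Then $x$ is not interior to any lower or upper tile. By $(\ast)$, each sector is bounded by one front wall and one back wall. These lie in different facets of its cell, so they are not parallel.

The gradients on the sectors are vertices of $P$ and lie in a plane. Let $\Pi$ be the intersection of $P$ with this plane, a polygon with $m$ vertices, say. Consecutive gradients span edges of $P$, hence of $\Pi$, and consecutive edges are not parallel. The gradients therefore run around $\Pi$, without turning back, some number $d\ge1$ of times.

A sector with gradient $a_i$, front neighbor $k$, and back neighbor $l$ has the form

$$
\{u:\ (a_k-a_i)u\le0,\ \ (a_l-a_i)u\ge0\}.
$$

Its angle equals the interior angle of $\Pi$ at $a_i$. Adding the angles of all sectors gives $d(m-2)=2$, which leaves two cases.

* If $m=3$ and $d=2$, the six jumps run twice around a triangle. Every second jump is at a back wall, so the back jumps are the three sides of the triangle. Their sum is zero.
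* If $m=4$ and $d=1$, exactly two lower tiles meet at $x$. Both are convex, so the two back walls lie in one hyperplane. The same is true of the two front walls. Hence $\Pi$ is a parallelogram, and the two back jumps cancel.

*Step 3: the inner product.* For $w\in L$, let $G(w)$ be minus the sum of the jumps at back walls along a generic path from $\operatorname{int}R$ to $\operatorname{int}(R+w)$. This is well defined by Step 2, and it is additive in $w$ by periodicity. So there is a matrix $T$ with $G(w)=(Tw)^\top$. For adjacent $i$ and $k$,

$$
T(z_i-z_k)=(a_i-a_k)^\top. \tag{6}
$$

The graph of $P$ is connected, so (6) holds for all $i,k$.

The boundary of $R$ is a union of back walls. Let $F$ be one of them, separating $R_i$ from $R_k+w_F$, where $w_F=z_i-z_k$. Let $\nu_F$ be its outer unit normal. By (6), $Tw_F=\lambda_F\nu_F$ with $\lambda_F>0$. The set $F-w_F$ is also a wall on the boundary of $R$, with outer normal $-\nu_F$. Pairing these walls in the divergence theorem gives

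$$
\operatorname{vol}(R)\,\mathrm{Id}=\int_{\partial R}r\,\nu^\top=\frac12\sum_F\operatorname{area}(F)\,w_F\nu_F^\top .
$$

Multiplying by $T$, we obtain

$$
2\operatorname{vol}(R)\,T=\sum_F\lambda_F\operatorname{area}(F)\,\nu_F\nu_F^\top .
$$

Thus $T$ is symmetric and positive definite. Define $\langle u,v\rangle=u^\top Tv$.

*Step 4: the Voronoi cell.* By (6), there is a vector $c$ such that $a_ir=\langle z_i-2c,r\rangle$ for all $i$. Since $a_iz_i=1$, we get $|z_i-c|^2=1+|c|^2$ for all $i$. The inequality of the wall $F$ is $\langle w_F,r-z_i\rangle\le0$, and it can now be written as

$$
2\langle w_F,r-c\rangle\le|w_F|^2 .
$$

These inequalities define $R$, so $c+V\subseteq R$. Both polytopes have volume $\det L$, hence $R=c+V$. In particular $c\in\operatorname{int}V$.

An upper tile $y-R$ contains the origin if and only if $y-c\in V$, that is, $y\in Y$. Each $z_i-R$ contains the origin. By Step 1 no other upper tile does, so $Y=\{z_i:i\in I\}$. It follows that $\kappa=1$, that $Y$ affinely spans, and that $K=K_c$. Theorem 5 now gives (3). □

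## 4. Lifting and Root Systems

In this section $c=0$, so $Y$ is the set of shortest vectors of $X$. We say that the pair $(L,X)$ *has a unique lifting* if $Y$ affinely spans $\mathbb R^n$ and the outer polar is a maximal $X$-free polytope with a unique lifting. When $Y$ affinely spans, Theorem 5 says that this is equivalent to the following:

$$
\text{for every }y\in X\setminus Y\text{ there is }w\in L\setminus\{0\}\text{ with }\langle y,w\rangle\ge|w|^2. \tag{7}
$$

A vector $\beta\in L$ is a *facet vector* if $2\langle r,\beta\rangle\le|\beta|^2$ defines a facet of $V$. We use the following classical facts (Conway and Sloane 1999, Chapter 21). For a facet vector $\beta$, the only lattice points nearest to $\beta/2$ are $0$ and $\beta$, so $\beta/2$ lies in just one facet of $V$. The facet vectors generate $L$ and include all shortest nonzero vectors.

A *root system* will mean a finite set $\Phi$ of vectors of squared length $2$, with integer inner products, that is invariant under the reflections $\sigma_\alpha(r)=r-\langle r,\alpha\rangle\alpha$, $\alpha\in\Phi$. These reflections generate its *Weyl group*.

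**Theorem 7.** *Suppose that $(L,X)$ has a unique lifting. Scale so that the shortest nonzero vectors of $L$ have squared length $2$, and let $\Phi$ be the set of these vectors.*

*(i) Every facet vector is a difference of two points of $Y$.*

*(ii) $\langle y,\alpha\rangle\in\mathbb Z$ for all $y\in X$ and $\alpha\in\Phi$.*

*(iii) $\Phi$ is a root system, and its Weyl group preserves $L$, $X$, and $K_0$.*

*Proof.* (i) Let $\beta$ be a facet vector, and choose $z\in Y$ maximizing $\langle z,\beta\rangle$. Since $K_0$ is bounded, $\langle z,\beta\rangle>0$. Equality holds in (5) at $r=\beta/2$, so $z$ is a point of $X$ nearest to $\beta/2$. Thus $z-\beta/2$ and $-\beta/2$ both lie in $V$.

If their midpoint were on the boundary of $V$, both would lie in the only facet containing $-\beta/2$. This would give $\langle z,\beta\rangle=0$, a contradiction. Hence $z-\beta\in\operatorname{int}(2V)$, and $z-\beta\in Y$ by (3).

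(ii) Recall that $e(y)=|y|^2-\kappa$. If $y\in X\setminus Y$ and $w$ is as in (7), then

$$
0\le e(y-w)=e(y)-2\langle y,w\rangle+|w|^2\le e(y)-|w|^2 .
$$

So $e$ takes no value strictly between $0$ and $2$ on $X$. For $z\in Y$ and $\alpha\in\Phi$ we have

$$
e(z\pm\alpha)=2\pm2\langle z,\alpha\rangle .
$$

These two numbers add up to $4$, and each is either $0$ or at least $2$. Therefore $\langle z,\alpha\rangle\in\{-1,0,1\}$. By (i), the differences of points of $Y$ generate $L$, and (ii) follows.

(iii) By (ii), $\langle w,\alpha\rangle$ is an integer for all $w\in L$ as well. So the isometry $\sigma_\alpha$ preserves $L$ and $X$, and hence also $\Phi$, $Y$, and $K_0$. □

In particular, a lattice without reflection symmetries has no outer polar with a unique lifting.

We recall some standard facts on root systems (Bourbaki 1968, 1975; Conway and Sloane 1999, Chapter 4). A root system splits into mutually orthogonal *irreducible* components, each of type $A_n$, $D_n$ ($n\ge4$), $E_6$, $E_7$, or $E_8$. The Weyl group of a component acts irreducibly on its span.

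Let $\Phi$ span $\mathbb R^n$, let $Q$ be the lattice it generates, and let $Q^*$ be the dual lattice. Call $u\in Q^*$ *reduced* if $|\langle u,\alpha\rangle|\le1$ for all $\alpha\in\Phi$. The reduced vectors of a class of $Q^*/Q$ are exactly its shortest vectors, and they form a single orbit of the Weyl group. The nonzero reduced vectors are known as minuscule weights.

The *weight* of a class is the squared length of its reduced vectors. For irreducible $\Phi$, the nonzero classes are as follows.

* $A_n$: the group is cyclic of order $n+1$, and class $[k]$ has weight $k(n+1-k)/(n+1)$.
* $D_n$: class $[2]$ has weight $1$, and classes $[1]$ and $[3]$ have weight $n/4$.
* $E_6$ has two opposite nonzero classes, $E_7$ has one, and $E_8$ has none.

**Lemma 8.** *Let $\Phi$ be an irreducible root system spanning $\mathbb R^n$.*

*(i) If $w,u\in Q^*$ and $w+u$ is reduced, then $\langle w,u\rangle\le0$, with equality only if $w=0$ or $u=0$.*

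*(ii) Let $z\ne0$ be reduced, and let $\Phi_z=\{\alpha\in\Phi:\langle z,\alpha\rangle=1\}$. Then $\Phi_z$ spans $\mathbb R^n$, and $z$ is a positive multiple of $\sum_{\alpha\in\Phi_z}\alpha$. The graph on $\Phi_z$ that joins roots with inner product $1$ is connected.*

*Proof.* We use two consequences of irreducibility. First, there is $h>0$ with $\sum_{\alpha\in\Phi}\langle r,\alpha\rangle\alpha=hr$ for all $r$, because this symmetric operator commutes with the Weyl group. Second, the roots not orthogonal to a given $w\ne0$ span $\mathbb R^n$. Indeed, their span is invariant under their own reflections and under the reflections in roots orthogonal to $w$.

(i) The integers $\langle w,\alpha\rangle$ and $\langle u,\alpha\rangle$ have a sum of absolute value at most $1$, so their product is at most $0$. Summing over $\Phi$ gives $h\langle w,u\rangle\le0$. If equality holds and $w\ne0$, then $u$ is orthogonal to a spanning set, so $u=0$.

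(ii) The first two claims follow from the two facts above. Distinct roots $\alpha,\alpha'\in\Phi_z$ have inner product $0$ or $1$, since otherwise $\alpha+\alpha'$ would be a root with $\langle z,\alpha+\alpha'\rangle=2$. So the components of the graph are mutually orthogonal.

A root $\beta$ orthogonal to $z$ satisfies $\langle\alpha,\beta\rangle=\pm1$ for some $\alpha\in\Phi_z$. Then $\alpha\mp\beta$ is a neighbor of $\alpha$ in the graph. Hence every root lies in the span of one component, and by irreducibility there is only one. □

Now let $\Phi$ span $\mathbb R^n$, with irreducible components $\Phi_1,\dots,\Phi_s$. An element of $Q^*/Q$ is a *word* $\gamma=(\gamma_1,\dots,\gamma_s)$, with one class for each component. Its weight is the sum of the weights of its entries.

A pair $(L,X)$ with $Q\subseteq L$ and $X\subseteq Q^*$ is determined by the finite set $\Gamma=X/Q$. This set is a coset of the subgroup $L/Q$, which is called a glue code, and it does not contain $0$. Every such coset can be chosen.

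A word of $\Gamma$ is *minimal* if no other word of $\Gamma$ is obtained from it by replacing some entries with $0$. We say that $\Gamma$ is *balanced* if all its minimal words have the same weight and every position is nonzero in some minimal word.

**Proposition 9.** *Let $\Phi$ be a root system spanning $\mathbb R^n$, with $Q\subseteq L$ and $X\subseteq Q^*$. Then $(L,X)$ has a unique lifting if and only if $\Gamma$ is balanced. If moreover no word of $\Gamma$ has a zero entry, then $R=V$.*

*Proof.* We claim that $X\cap\operatorname{int}(2V)$ consists of the reduced vectors of the minimal words. A point $y\in X$ lies outside $\operatorname{int}(2V)$ if and only if $\langle w,y-w\rangle\ge0$ for some nonzero $w\in L$. If $y$ is not reduced, a root serves as $w$.

Let $y$ be reduced, and apply Lemma 8(i) in each component. It shows that $\langle w,y-w\rangle\ge0$ exactly when $y-w$ is obtained from $y$ by replacing some components with $0$. A nonzero $w\in L$ with this property exists exactly when the word of $y$ is not minimal. This proves the claim.

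Since $Y\subseteq V\subseteq\operatorname{int}(2V)$, condition (3) holds if and only if all minimal words have the same weight. The set $Y$ is invariant under the Weyl group, so its centroid is $0$. It therefore affinely spans if and only if each component is nonzero on some point of $Y$. This proves the equivalence.

Suppose that $\Gamma$ is balanced and no word has a zero entry. Let $z\in Y$, and let $y\in X$ lie in the relative interior of the facet of $z$. Put $\Phi_z=\{\alpha\in\Phi:\langle z,\alpha\rangle=1\}$. For $\alpha\in\Phi_z$ we have $z-\alpha\in Y$, so $\langle y,\alpha\rangle>0$. This number is an integer, hence $\langle y-z,\alpha\rangle\ge0$.

By Lemma 8(ii), $z$ is a combination of the roots of $\Phi_z$ with all coefficients positive. Since $\langle y-z,z\rangle=0$, the vector $y-z$ is orthogonal to the spanning set $\Phi_z$. Thus $y=z$, and Theorem 6 gives $R=V$. □

Theorem 7 and Proposition 9 together give the classification.

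**Theorem 10.** *Suppose that the set $\Phi$ of shortest nonzero vectors of $L$ spans $\mathbb R^n$, and scale these vectors to squared length $2$. Then $(L,X)$ has a unique lifting if and only if $\Phi$ is a root system, $X\subseteq Q^*$, and $X/Q$ is balanced.*

**Corollary 11.** *Suppose that the shortest nonzero vectors of $L$ span $\mathbb R^n$ and cannot be split into two nonempty mutually orthogonal sets. Then $(L,X)$ has a unique lifting if and only if it is similar to a pair in Table 1. For all these pairs, $R=V$.*

**Table 1.** The irreducible outer polars with a unique lifting.

| $L$ | $X/Q$ | $\operatorname{conv}Y$ | Facets of $K_0$ |
|---|---|---|---|
| $A_n$ | $[k]$, $1\le k\le\frac{n+1}2$ | hypersimplex | $\binom{n+1}{k}$ |
| $D_n$, $n\ge4$ | $[2]$ | cross-polytope | $2n$ |
| $D_n$, $n\ge4$ | $[1]$ | half-cube | $2^{n-1}$ |
| $E_6$ | a nonzero class | Gosset polytope $2_{21}$ | $27$ |
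| $E_7$ | the nonzero class | Gosset polytope $3_{21}$ | $56$ |
| $A_{4k-1}\cup[2k]$, $k\ge3$ | $\{[k],[3k]\}$ | hull of two opposite hypersimplices | $2\binom{4k}{k}$ |

*Proof.* There is one component and $0\notin\Gamma$, so every word is minimal. Thus $\Gamma$ is balanced if and only if all its classes have the same weight. If $\Gamma$ is a single class, we obtain the first five rows.

Suppose that $|\Gamma|\ge2$. This is impossible for types $E_6$, $E_7$, and $E_8$. For $D_n$, the two classes of $\Gamma$ have equal weight, so their difference has weight $1$. Then $L$ contains a vector shorter than the roots, a contradiction.

For $A_n$, equal weights force $\Gamma=\{[k],[n+1-k]\}$ with $k<(n+1)/2$. This is a coset if and only if $n+1=4k$. The class $[2k]$ then has weight $k$, so the roots are the only shortest vectors of $L$ exactly when $k\ge3$.

The last assertion follows from Proposition 9. □

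## 5. Applications

### 5.1. Explicit Formulas

By Theorem 5, each cut in Table 1 is lifted by subtracting a nearest lattice point and evaluating $\psi$. In $D_n$ a nearest point is found by rounding all coordinates and, if the sum is odd, rounding the worst coordinate the other way. A similar rule for $A_n$ takes $O(n\log n)$ operations (Conway and Sloane 1999, Chapter 20).

The formulas below have $f$ at the center of the polytope. For any other interior point, Lemma 3 reduces the lifting to a monotone equation in one unknown.

*Hypersimplices.* In the hyperplane $\sum_{j=1}^{n+1}x_j=k$, with its integer points, the polytope is

$$
B=\Big\{x:\ \sum_{j\in J}x_j\le k\ \text{ whenever }|J|=k\Big\}.
$$

Its gauge is $\frac{n+1}{k(n+1-k)}$ times the sum of the $k$ largest entries of $r$. For $k=1$, the substitution $x_j\mapsto1-x_j$ turns $B$ into the simplex of Conforti et al. (2011).

*Half-cubes.* Here $L=D_n$ and $X=(\frac12,\dots,\frac12)+D_n$. The gauge is

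$$
\psi(r)=\frac2n\Big(\sum_j|r_j|-2\varepsilon\min_j|r_j|\Big),
$$

where $\varepsilon=1$ if $r$ has an odd number of negative entries and $\varepsilon=0$ otherwise. The lifting has $2^{n-1}$ different gradients and is evaluated in $O(n)$ operations.

**Example (continued).** For the cube, $\psi(r)=\max_j|r_j|$. Let $\delta$ be the largest distance from a coordinate of $r$ to the integers. The lifting coefficient is $\delta$ if the rounded coordinates have an even sum, and $1-\delta$ otherwise.

This cut can be much stronger than the classical ones from the same rows. Take one continuous variable $s_v$ for each column $v\in\{\pm1\}^n$. The cube gives $\sum_vs_v\ge1$. We claim that the uniform vector with $\sum_vs_v=\sqrt{8/n}$ satisfies every split cut and every cut from a unimodular copy of $\operatorname{conv}\{0,ne_1,\dots,ne_n\}$.

The facets of these sets have the form $\langle\xi,r\rangle\le t$, with $t>0$, $t\in\xi_1+\mathbb Z$, and $\xi\in D_n^*=\mathbb Z^n\cup(\mathbb Z+\frac12)^n$. For a split the two right-hand sides add up to $1$. For a simplex the $n+1$ right-hand sides add up to $n$. In both cases some $t$ is less than $1$, so $t=\frac12$ and $|\xi|\ge\sqrt n/2$.

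The coefficient of $s_v$ is therefore at least $2\max\{\langle\xi,v\rangle,0\}$. The average of this quantity over $v$ equals the average of $|\langle\xi,v\rangle|$. By Khintchine's inequality (Szarek 1976), it is at least $|\xi|/\sqrt2\ge\sqrt{n/8}$, which proves the claim.

### 5.2. Extreme Inequalities

**Theorem 12.** *Let $B$ be any polytope from Table 1, let $f$ be any point of its interior, and let $\psi$ be the gauge of $B-f$. Then $(\psi,\psi^*)$ is extreme for (1).*

*Proof.* The lifting is unique by Corollary 11 and Lemma 3. Write $B-f=K_0-d$, and index its facets by $y\in Y$, with normals $a_y$ and cones $C_y$. The point $y-d$ lies in $(X-d)\cap C_y$ and has gauge $1$.

The points of $Y$ lie on a sphere, at mutual distances at least $\sqrt2$. If $y,y'\in Y$ differ by a root, then $\langle\cdot,y+y'\rangle$ is maximized over $Y$ only at $y$ and $y'$. So the corresponding facets are adjacent, and this does not depend on $d$.

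Let $(\psi,\psi^*)$ be the average of valid pairs $(\psi_1,\pi_1)$ and $(\psi_2,\pi_2)$. Since $\psi$ is minimal for the continuous model, so are $\psi_1$ and $\psi_2$. They are therefore convex, and hence linear on each $C_y$. Let $a'_y$ be the gradient of $\psi_1$ on $C_y$. For adjacent facets,

$$
a'_y-a'_{y'}=t_{yy'}(a_y-a_{y'})
$$

for some scalar $t_{yy'}$. Three pairwise adjacent vertices of $P$ are not collinear, so their three scalars are equal.

Let $O\subseteq Y$ be an orbit of the Weyl group, and join two points of $O$ if they differ by a root. This graph is connected. By Lemma 8(ii), any two edges at a vertex are linked by a sequence of triangles. So all its edges have the same scalar $t$, and $a'_y=ta_y+u$ on $O$ for some fixed row vector $u$.

Both $\psi_1$ and $\psi_2$ are at least $1$ at $y-d$, and their average is $1$. Hence $t+u(y-d)=1$ for all $y\in O$. Since $O$ affinely spans $\mathbb R^n$, we get $u=0$ and $t=1$. This holds for each orbit, so $\psi_1=\psi_2=\psi$.

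We finish as in Remark 2 of Conforti et al. (2011). Validity gives $\pi_j(r)+\psi(x-r)\ge1$ for all $x\in X-d$. By (2), this means $\pi_j\ge\psi^*$. Therefore $\pi_1=\pi_2=\psi^*$. □

### 5.3. Symmetric Polytopes

The next theorem assumes neither a convex lifting region nor an ellipsoid.

**Theorem 13.** *Let $B\subset\mathbb R^n$, $n\ge2$, be a maximal lattice-free polytope with exactly one integer point in the relative interior of each facet. Suppose that its affine unimodular symmetries act transitively on ordered pairs of adjacent facets. Place $f$ at the centroid of $B$. Then $B$ has a unique lifting if and only if, for some inner product, $(L,X)$ is an orthogonal sum of copies of one pair from the first five rows of Table 1 and $B-f$ is its outer polar.*

*Proof.* Sufficiency follows from Proposition 9.

For necessity, note that the symmetries form a finite group acting linearly on $K=B-f$. Choose an invariant inner product, and use it to regard the $a_i$ as vectors. By transitivity, they all have the same length.

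The stabilizer of facet $i$ fixes $z_i$ and $a_i$, and it is transitive on the adjacent facets $k$. Thus $\langle z_i,a_i-a_k\rangle$ and $\langle a_i,a_i-a_k\rangle$ do not depend on $k$, and both are positive. The vectors $a_i-a_k$ span $\mathbb R^n$, so $z_i$ is a positive multiple of $a_i$. Hence $K$ is circumscribed about a ball centered at the origin, which touches it at the points $z_i$. It follows that $Y=\{z_i:i\in I\}$ and $K=K_0$. By transitivity, all edges of $\operatorname{conv}Y$ have the same length.

By Theorem 7(i), each facet vector is a difference $z-z'$ of points of $Y$. The only points of $X$ nearest to $(z+z')/2$ are then $z$ and $z'$. Therefore $\langle\cdot,z+z'\rangle$ is maximized over $Y$ only at these two points, and they span an edge.

So all facet vectors have the same length, and they are the shortest vectors of $L$. They generate $L$, hence $L=Q$ after scaling. By Theorem 10, $X/Q$ is a single word with no zero entry. The symmetries preserve $X$ and are transitive on edges, so they permute the components of $\Phi$ transitively. All the summands are therefore isomorphic. □

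### 5.4. Binary Codes

When the root system is reducible, arbitrary linear codes appear in the classification of Theorem 10. Let $C\subseteq\mathbb F_2^m$ be a linear code with no identically zero coordinate. Take $2m$ components of type $A_1$, so that $Q^*/Q=\mathbb F_2^{2m}$, and let

$$
\Gamma=\{(u,u+\mathbf 1):u\in C\}.
$$

Every word has exactly $m$ nonzero entries, so $\Gamma$ is balanced. By Proposition 9, the outer polar has a unique lifting. If $C$ has minimum distance at least $3$, the roots are exactly the shortest vectors of $L$.

In coordinates along the roots, the gauge at $(r,0)$ with $r\ge0$ is a constant multiple of $\max_{u\in C}\sum_ju_jr_j$. For the cut code of a graph, this is the value of a maximum cut. Thus the short list of Corollary 11 depends on irreducibility.

Several cases are not classified here. For outer polars whose shortest vectors do not span, we have the criterion of Theorem 5 and the reflections of Theorem 7, but no list. For convex regions with $c\ne0$, we have only the characterization of Theorem 6. The description of all polytopes with a unique lifting, including those with a nonconvex region, is not settled by this paper.
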